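\documentclass[twoside,12pt]{article}
\usepackage{amssymb,amsmath,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\A{\mathcal{A}}
\def\T{\mathcal{T}}
\def\W{\mathcal{W}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\uu{{\bf u}}
\def\vv{{\bf v}}
\def\ee{{\bf e}}
\def\va{{\bf a}}
\def\vb{{\bf b}}
\def\vxi{{\bm\xi}}
\def\vze{{\bm\zeta}}

\title{\bf The Nuclear Norm of the Contraction of a Third Order Tensor
Is NP-Hard for Two Slices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contracting a real third order tensor with itself on one index gives three
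fourth order tensors. Suppose that one dimension of the third order tensor is
fixed. By known results, the spectral norms of all these four tensors, and the
nuclear norms of three of them, can then be computed in polynomial time. We
show that the remaining norm, the nuclear norm of the contraction on the short
index, is strongly NP-hard to compute as soon as that index takes two values.
Thus it has no fully polynomial time approximation scheme unless P $=$ NP. The
same holds for the nuclear norm of a difference of two tensor products of
positive semi-definite matrices. The number two is the smallest possible in
both statements.
\end{abstract}

\section{Introduction}

Both the spectral norm and the nuclear norm are NP-hard to compute for general
third order tensors \cite{FL18}. Qi and Hu \cite{QH19} proposed to study them
through the fourth order tensors $\T^{(1)},\T^{(2)},\T^{(3)}$, obtained by
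contracting $\A\in\Re^{d_1\times d_2\times d_3}$ with itself on its first,
second or third index. They proved that
\begin{equation}\label{QH}
\|\T^{(3)}\|=\|\A\|^2,\qquad
\frac1{d_3}\|\A\|_*^2\le\|\T^{(3)}\|_*\le\|\A\|_*^2,
\end{equation}
and remarked that the contraction leaves the complexity as it was. See
\cite{QHZ19} for further developments. Later, Hu, Jiang and Li \cite{HJL22}
showed that $\|\A\|$ and $\|\A\|_*$ can be computed in polynomial time when
$d_3$ is fixed. In that case $\T^{(3)}$ is described by a fixed number of
matrices, its spectral norm is easy, and (\ref{QH}) gives its nuclear norm up
to a constant factor. Is the nuclear norm of $\T^{(3)}$ then easy as well? We
show that it is not, even for $d_3=2$. As in \cite{QH19}, tensors and their
decompositions are real.

Friedland and Lim \cite{FL18} proved that the nuclear norm is NP-hard for
fourth order tensors, also under positivity and symmetry conditions, but with
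no bound on the rank of a matrix flattening. On the other hand, weak
membership in the unit ball of the nuclear norm can be decided in polynomial
time if a constant error in the Frobenius norm is allowed; see \cite{BM26}.
There are two usual ways to prove hardness, and neither applies to our
question. The first transfers hardness from the spectral norm by duality
\cite{FL16}. But the contractions with $d_3=2$ do not form a linear space, and
their spectral norms are easy. The second uses the facts that a positive
semi-definite matrix on a tensor product space is separable exactly when its
tensor nuclear norm equals its trace \cite{Ru00}, and that separability is
NP-hard \cite{Gh10,Gu03}. But separability is easy for matrices of rank two
\cite{HLVC00}, and a positive semi-definite sum of two Kronecker products is
always separable \cite{Ca14,DDN19}.

Our proof uses the upper and the lower constraints of the dual problem
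together. It starts from a discovery of Arai, Yoshida and Hayashi
\cite{AYH19}: a biquadratic form with values in $[0,1]$ on unit vectors can
take the values $0$ and $1$ at two nonorthogonal product vectors. We join two
such configurations. This produces a matrix of weights of rank three from only
two tensor products, and rank three is enough to prescribe the values of the
dual variable at many points separately.

In the next section, we state the main theorem. In Section 3, we write the
nuclear norm as a maximum over biquadratic forms. In Section 4, we show that
two tensor products can simulate a weighted version of this maximum. In
Section 5, we encode the clique problem in the weighted version. The proof is
completed in Section 6, and some open questions are listed in Section 7.

\section{Complexity of the Contractions}

For matrices $P=(P_{ij})$ and $Q=(Q_{pq})$, let $P\otimes Q$ be the fourth
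order tensor with entries $P_{ij}Q_{pq}$. We write $|\x|$ for the Euclidean
norm and $\ee_i$ for the coordinate vectors.

\begin{definition}
The spectral norm $\|\X\|$ of a tensor $\X$ is the maximum of its inner
products with outer products of unit vectors. The nuclear norm $\|\X\|_*$ is
the minimum of $\sum_i|\lambda_i|$ over all expressions of $\X$ as a linear
combination, with coefficients $\lambda_i$, of outer products of unit vectors.
\end{definition}
These two norms are dual to each other \cite{FL18}.

Let $\A=(a_{ijk})\in\Re^{d_1\times d_2\times d_3}$ have the slices
$A_k=(a_{ijk})_{i,j}$. We assume no order among $d_1,d_2,d_3$. The contraction
on the third index is
$$
\T^{(3)}=\sum_{k=1}^{d_3}A_k\otimes A_k,\qquad\text{i.e.,}\qquad
t^{(3)}_{ijpq}=\sum_{k=1}^{d_3}a_{ijk}a_{pqk}.
$$
The tensors $\T^{(1)}$ and $\T^{(2)}$ are defined in the same way. These
tensors and their nuclear norms are exactly those of \cite{QH19}; no
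symmetrization is applied.

\begin{proposition}\label{easy}
For fixed $d_3$, the spectral norms of $\A,\T^{(1)},\T^{(2)},\T^{(3)}$ and the
nuclear norms of $\A,\T^{(1)},\T^{(2)}$ can be computed within an error
$\epsilon$, in time polynomial in the input size and $\log(1/\epsilon)$. If
$d_3=1$, this is also true for $\|\T^{(3)}\|_*$.
\end{proposition}
{\bf Proof} By \cite[Theorem 2.4]{HJL22}, both norms can be computed in this
sense for tensors of a fixed order in which all dimensions but two are fixed.
This covers $\A,\T^{(1)}$ and $\T^{(2)}$. The Cauchy--Schwarz inequality gives
$\|\T^{(3)}\|=\|\A\|^2$. If $d_3=1$, then $\|\T^{(3)}\|_*=\|\A\|_*^2$ by
(\ref{QH}).
\qed

The following theorem settles the only case which is left.

\begin{theorem}\label{main}
There is a constant $c$ for which the following problem is NP-hard. The input
is an integer $\theta$ and a tensor $\A\in\Re^{d\times d\times2}$, with
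symmetric slices and integer entries of absolute value at most $d^c$. The task
is to distinguish between
$$
\|\T^{(3)}\|_*\le\theta-1\qquad\text{and}\qquad\|\T^{(3)}\|_*\ge\theta+1.
$$
\end{theorem}

For these inputs $\|\T^{(3)}\|_*\le2d^{2c+4}$, so an inverse polynomial
relative error suffices to separate the two cases. We may also add zero
slices. This gives the following corollary.

\begin{corollary}
For each fixed $d_3\ge2$, it is strongly NP-hard to compute $\|\T^{(3)}\|_*$
from $\A$. Unless P $=$ NP, no algorithm approximates it within a factor
$1+\epsilon$ in time polynomial in the input size and $1/\epsilon$.
\end{corollary}

In particular, the nuclear norm is strongly NP-hard for fourth order tensors
whose square flattening is a positive semi-definite matrix of rank two.

\section{Dual Problem}

A biquadratic form $F(\x,\z)$ is a polynomial which is a quadratic form in each
of $\x$ and $\z$. It determines a unique bilinear form $F[P,Q]$ on pairs of
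symmetric matrices, such that $F[\x\x^\top,\z\z^\top]=F(\x,\z)$. If
$\X=\sum_kP_k\otimes Q_k$ with symmetric $P_k$ and $Q_k$, we put
$\langle F,\X\rangle=\sum_kF[P_k,Q_k]$. Inequalities between forms are
pointwise. In every dimension, let
$$
E(\x,\z)=|\x|^2|\z|^2,\qquad\text{so that}\qquad E[P,Q]=\tr P\,\tr Q.
$$
We will use three elementary facts. If $F\ge0$, then $\sqrt F$ is a seminorm in
each variable. If $F\ge0$, then $F[P,Q]$ is nonnegative and monotone in each
argument on positive semi-definite matrices. If $|F|\le E$, then
$|F[P,Q]|\le\|P\|_*\|Q\|_*$. The last two follow from the spectral
decomposition.

\begin{definition}
For a biquadratic form $G\ge0$ and a tensor $\X$ as above, let
$$
\mu_G(\X):=\max\{\langle F,\X\rangle:\ F\text{ is a biquadratic form},\
0\le F\le G\}.
$$
\end{definition}

\begin{proposition}\label{dual}
If $\X=\sum_kP_k\otimes Q_k$ with symmetric $P_k$ and $Q_k$, then
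$$
\|\X\|_*=\max\{\langle W,\X\rangle:|W|\le E\}=2\mu_E(\X)-\langle E,\X\rangle,
$$
where $W$ runs over biquadratic forms.
\end{proposition}
{\bf Proof} By duality, $\|\X\|_*$ is the maximum of $\langle\W,\X\rangle$ over
tensors with $\|\W\|\le1$. Symmetrizing $\W$ in its first two indices and in
its last two indices keeps $\langle\W,\X\rangle$ and does not increase
$\|\W\|$. The spectral norm of a symmetric matrix is the largest absolute value
of its quadratic form on the unit sphere. Using this twice, we see that the
spectral norm of the symmetrized $\W$ is the maximum of $|W(\x,\z)|$ over unit
vectors, where
$W(\x,\z)=\langle\W,\x\otimes\x\otimes\z\otimes\z\rangle$. This proves the
first equality. For the second, put $W=2F-E$.
\qed

\begin{proposition}\label{block}
Let $P_+,P_-,Q_+,Q_-$ be positive semi-definite matrices of the same size. Let
$$
\Y=P_+\otimes Q_+-P_-\otimes Q_-,\qquad
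A_1=\begin{pmatrix}P_+&0\\0&Q_+\end{pmatrix},\qquad
A_2=\begin{pmatrix}P_-&0\\0&-Q_-\end{pmatrix}.
$$
Then the tensor $\A$ with the slices $A_1,A_2$ satisfies
\begin{equation}\label{eblock}
\|\T^{(3)}\|_*=(\tr P_+-\tr Q_+)^2+(\tr P_-+\tr Q_-)^2+4\mu_E(\Y).
\end{equation}
\end{proposition}
{\bf Proof} Split $\x=(\x_1,\x_2)$ and $\z=(\z_1,\z_2)$ according to the
blocks. The tensor $\T^{(3)}$ is the sum of four blocks $\T_{ab}$, where
$\T_{ab}$ involves only $\x_a$ and $\z_b$:
$$
\begin{aligned}
\T_{11}&=P_+\otimes P_++P_-\otimes P_-,&\T_{12}&=\Y,\\
\T_{22}&=Q_+\otimes Q_++Q_-\otimes Q_-,&\qquad
\T_{21}&=Q_+\otimes P_+-Q_-\otimes P_-.
\end{aligned}
$$
Let $W_{ab}$ attain the maximum in Proposition \ref{dual} for $\T_{ab}$. Then
$W=\sum_{a,b}W_{ab}(\x_a,\z_b)$ satisfies $|W|\le E$. Together with the
triangle inequality, this gives $\|\T^{(3)}\|_*=\sum_{a,b}\|\T_{ab}\|_*$.

We have $\|\T_{11}\|_*=(\tr P_+)^2+(\tr P_-)^2$, as the triangle inequality
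gives the upper bound and $W=E$ gives the lower bound. Likewise
$\|\T_{22}\|_*=(\tr Q_+)^2+(\tr Q_-)^2$. Finally,
$$
\|\T_{21}\|_*=\|\T_{12}\|_*=2\mu_E(\Y)-\tr P_+\tr Q_++\tr P_-\tr Q_-.
$$
The sum of the four norms is (\ref{eblock}).
\qed

\section{Weights from Two Products}\label{sweights}

In this section we reduce the computation of $\mu_G(\X)$, for certain $G$ and
$\X$, to that of $\mu_E(\Y)$. The data are numbers
$\alpha_s^\pm,\beta_t^\pm\in[0,1]$ for $s,t=1,\dots,N$, such that
\begin{equation}\label{gst}
g_{st}:=1-(\alpha_s^+\beta_t^+)^2-(\alpha_s^-\beta_t^-)^2\ge0,
\end{equation}
symmetric $N\times N$ matrices $C$ and $D$ with $\|C\|,\|D\|\le K$, and a
number $0<\eta\le1/(2K)$. For $\vxi,\vze\in\Re^N$, put
\begin{equation}\label{GX}
G(\vxi,\vze)=\sum_{s,t}g_{st}\xi_s^2\zeta_t^2,\qquad
\X=C\otimes I+I\otimes D,
\end{equation}
$$
L(\vxi,\vze)=\sum_{s,t}\Big[\big(1+(\alpha_s^+)^2\big)
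\big(1+(\beta_t^-)^2\big)-g_{st}\Big]\xi_s^2\zeta_t^2.
$$

Write vectors of $\Re^{3N}$ as $\x=(\x^+,\x^0,\x^-)$. Consider the
$3N\times N$ matrices
$$
J_+=\begin{pmatrix}I\\0\\0\end{pmatrix},\quad
J_-=\begin{pmatrix}0\\0\\I\end{pmatrix},\quad
V=\begin{pmatrix}\diag(\alpha_s^+)\\I\\\diag(\alpha_s^-)\end{pmatrix},\quad
U=\begin{pmatrix}\diag(\beta_t^+)\\I\\\diag(\beta_t^-)\end{pmatrix},
$$
and let $\Lambda_\pm=J_\pm J_\pm^\top$. Define
\begin{equation}\label{PQ}
P_\pm=2\Lambda_\pm+V(I\pm\eta C)V^\top,\qquad
Q_\pm=2\Lambda_\mp+U(I\pm\eta D)U^\top.
\end{equation}
These matrices are positive semi-definite, because
$I\pm\eta C\succeq\frac12I$ and $I\pm\eta D\succeq\frac12I$. Expanding
$\Y=P_+\otimes Q_+-P_-\otimes Q_-$, we find that the terms in $\eta^2$ cancel
and
$$
\tfrac12\Y=\Y_+-\Y_-+\eta\big(VCV^\top\otimes UU^\top
+VV^\top\otimes UDU^\top\big),
$$
where
$$
\Y_\pm=2\Lambda_\pm\otimes\Lambda_\mp
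+\Lambda_\pm\otimes U(I\pm\eta D)U^\top
+V(I\pm\eta C)V^\top\otimes\Lambda_\mp.
$$
For a biquadratic form $F$ on $\Re^{3N}\times\Re^{3N}$ with $0\le F\le E$,
define its loss and its restriction by
$$
\ell(F)=\langle E-F,\Y_+\rangle+\langle F,\Y_-\rangle,\qquad
F_0(\vxi,\vze)=F(V\vxi,U\vze).
$$
The loss is a sum of six nonnegative terms, and
\begin{equation}\label{value}
\tfrac12\langle F,\Y\rangle=\langle E,\Y_+\rangle-\ell(F)
+\eta\langle F_0,\X\rangle.
\end{equation}
For small $\eta$, an optimal $F$ must have a small loss. The next two
propositions show that the restrictions of the forms with zero loss are exactly
the forms between $L$ and $L+G$.

\begin{proposition}\label{restrict}
If $0\le F\le E$ and $\ell=\ell(F)$, then
$$
L-20\sqrt\ell\,E\le F_0\le L+G+20\sqrt\ell\,E.
$$
\end{proposition}
{\bf Proof} Each of the three terms of $\langle F,\Y_-\rangle$ is at most
$\ell$. By monotonicity, for $|\va|,|\vb|\le1$,
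\begin{equation}\label{small}
F(J_-\va,J_+\vb)\le\ell/2,\qquad F(J_-\va,U\vb)\le2\ell,\qquad
F(V\va,J_+\vb)\le2\ell.
\end{equation}
Let $\vxi$ and $\vze$ be unit vectors. Write $V\vxi=\x'+J_-\va$ and
$U\vze=\z'+J_+\vb$, where $a_s=\alpha_s^-\xi_s$ and $b_t=\beta_t^+\zeta_t$.
Then $|\va|,|\vb|\le1$ and $|\x'|^2|\z'|^2=(L+G)(\vxi,\vze)$. The seminorm
property gives
$$
\begin{aligned}
\sqrt{F_0(\vxi,\vze)}&\le\sqrt{F(\x',\z')}+\sqrt{F(J_-\va,\z')}
+\sqrt{F(V\vxi,J_+\vb)},\\
\sqrt{F(J_-\va,\z')}&\le\sqrt{F(J_-\va,U\vze)}+\sqrt{F(J_-\va,J_+\vb)}.
\end{aligned}
$$
By (\ref{small}), $\sqrt{F_0(\vxi,\vze)}-|\x'||\z'|\le4\sqrt\ell$. Also
$\sqrt{F_0(\vxi,\vze)}+|\x'||\z'|\le3+2$. Multiplying, we get the upper bound.

Apply the same argument to $E-F$ and $\Y_+$, with the signs $+$ and $-$
exchanged. It gives
$$
|V\vxi|^2|U\vze|^2-F_0(\vxi,\vze)\le
\sum_{s,t}\big(1+(\alpha_s^-)^2\big)\big(1+(\beta_t^+)^2\big)\xi_s^2\zeta_t^2
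+20\sqrt\ell.
$$
This is the lower bound, by the identity
$$
(1+a+a')(1+b+b')-(1+a')(1+b)=(1+a)(1+b')-(1-ab-a'b'),
$$
used with $a=(\alpha_s^+)^2$, $a'=(\alpha_s^-)^2$, $b=(\beta_t^+)^2$ and
$b'=(\beta_t^-)^2$.
\qed

For the converse we need the following identity, which can be checked by
expansion:
\begin{equation}\label{identity}
\begin{aligned}
&(a_1^2+2\epsilon_1a_1b_1+b_1^2)(a_2^2+2\epsilon_2a_2b_2+b_2^2)\\
&\quad=(a_1b_2+\epsilon_1b_1b_2+\epsilon_2a_1a_2)^2
+(b_1a_2+\epsilon_2b_1b_2+\epsilon_1a_1a_2)^2\\
&\qquad+(1-\epsilon_1^2-\epsilon_2^2)(a_1^2a_2^2+b_1^2b_2^2).
\end{aligned}
\end{equation}
The condition $\epsilon_1^2+\epsilon_2^2\le1$, under which all its terms are
nonnegative, is the criterion of \cite[Theorem 2.4]{AYH19} for two product
vectors whose factors have the inner products $\epsilon_1$ and $\epsilon_2$.
What we need in addition is the exact size of the last term.

\begin{proposition}\label{extend}
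For every biquadratic form $\Phi$ with $0\le\Phi\le G$, there is a biquadratic
form $F$ such that $0\le F\le E$, $\ell(F)=0$ and $F_0=L+\Phi$.
\end{proposition}
{\bf Proof} We begin in dimension two. Let $\alpha,\beta\in[0,1]$. In
(\ref{identity}), substitute
$$
\begin{aligned}
a_1&=x_1-\alpha x_0,&\quad b_1&=\sqrt{1+\alpha^2}\,x_0,&\quad
\epsilon_1&=\alpha/\sqrt{1+\alpha^2},\\
a_2&=z_1-\beta z_0,&b_2&=\sqrt{1+\beta^2}\,z_0,&
\epsilon_2&=\beta/\sqrt{1+\beta^2}.
\end{aligned}
$$
Then
$(1-\epsilon_1^2-\epsilon_2^2)(1+\alpha^2)(1+\beta^2)=1-\alpha^2\beta^2\ge0$.
Let $f$ be the first square in (\ref{identity}) plus
$(1-\epsilon_1^2-\epsilon_2^2)a_1^2a_2^2$, and let $h$ be the second square.
These are nonnegative biquadratic forms in $(x_1,x_0)$ and $(z_1,z_0)$, and
\begin{equation}\label{two}
(x_1^2+x_0^2)(z_1^2+z_0^2)=f+h+(1-\alpha^2\beta^2)x_0^2z_0^2.
\end{equation}
Moreover,
\begin{equation}\label{zeros}
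f=0\ \text{ if }x_1=\alpha x_0,\ z_0=0;\qquad
h=0\ \text{ if }x_0=0,\ z_1=\beta z_0.
\end{equation}

Let $f_{st}^\pm$ and $h_{st}^\pm$ be these forms for the parameters
$\alpha_s^\pm,\beta_t^\pm$, in the variables $(x_s^\pm,x_s^0)$ and
$(z_t^\pm,z_t^0)$. Define the nonnegative forms
$$
R_\pm(\x,\z)=\sum_{s,t}\Big[(x_s^\pm z_t^\mp)^2+f_{st}^\pm+h_{st}^\mp\Big].
$$
Fix $s$ and $t$. The left sides of the two copies of (\ref{two}), together with
$(x_s^+z_t^-)^2$ and $(x_s^-z_t^+)^2$, contain each of the nine terms
$(x_s^iz_t^j)^2$, $i,j\in\{+,0,-\}$, once, except that $(x_s^0z_t^0)^2$ occurs
twice. By (\ref{gst}), it follows that
\begin{equation}\label{three}
E(\x,\z)=R_+(\x,\z)+R_-(\x,\z)+G(\x^0,\z^0).
\end{equation}

We check that $R_+$ vanishes on the three pairs of subspaces which occur in
$\Y_-$.
\begin{itemize}
\item At $(J_-\va,J_+\vb)$ we have $\x^+=\x^0=0$ and $\z^-=\z^0=0$, so all the
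terms vanish.
\item At $(J_-\va,U\vb)$ we have $\x^+=\x^0=0$, so the first two terms vanish.
Also $z_t^-=\beta_t^-z_t^0$, so $h_{st}^-=0$ by (\ref{zeros}).
\item At $(V\va,J_+\vb)$ we have $\z^-=\z^0=0$, so the first and the third
terms vanish. Also $x_s^+=\alpha_s^+x_s^0$, so $f_{st}^+=0$ by (\ref{zeros}).
\end{itemize}
By symmetry, $R_-$ vanishes on the three pairs which occur in $\Y_+$. On each
of these six pairs, $\x^0=0$ or $\z^0=0$.

Now put $F=R_++\Phi(\x^0,\z^0)$. By (\ref{three}),
$E-F=R_-+(G-\Phi)(\x^0,\z^0)$. Hence $0\le F\le E$, $\ell(F)=0$ and
$F_0=(R_+)_0+\Phi$. Proposition \ref{restrict} gives $(R_+)_0\ge L$ when we
take $\Phi=0$, and $(R_+)_0\le L$ when we take $\Phi=G$. So $(R_+)_0=L$.
\qed

{\bf Example 1} Let $N=3$ and $\beta_s^\pm=\alpha_s^\pm$. Let
$((\alpha_s^+)^2,(\alpha_s^-)^2)$ be $(1,0)$, $(1/\sqrt2,1/\sqrt2)$ and $(0,1)$
for $s=1,2,3$. Then
$$
(g_{st})=\begin{pmatrix}0&b&1\\b&0&b\\1&b&0\end{pmatrix},\qquad
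b=1-\frac1{\sqrt2}.
$$
For a form with zero loss, the value $F_0(\ee_s,\ee_t)$ is prescribed when
$s=t$, and ranges over an interval of length $g_{st}>0$ when $s\ne t$. No
nonnegative matrix of rank two has this pattern of zeros.
\qed

\begin{theorem}\label{simulate}
Suppose that $g_{st}\ge g>0$ for all $s$ and $t$. Then
$$
0\le\tfrac12\mu_E(\Y)-\langle E,\Y_+\rangle-\eta\langle L,\X\rangle
-\eta\mu_G(\X)\le\left(\frac{60\eta KN^2}{g}\right)^2.
$$
\end{theorem}
{\bf Proof} The first inequality follows from (\ref{value}) and Proposition
\ref{extend}, applied to a form $\Phi$ which attains $\mu_G(\X)$.

For the second, let $0\le F\le E$ and $\ell=\ell(F)$. We have $gE\le G\le E$.
By Proposition \ref{restrict},
$$
0\le F_0-L+20\sqrt\ell\,E\le(1+40\sqrt\ell/g)\,G.
$$
Both $\mu_G(\X)$ and $|\langle E,\X\rangle|$ are at most
$N(\|C\|_*+\|D\|_*)\le2KN^2$. As $g\le1$,
$$
\langle F_0-L,\X\rangle\le(1+40\sqrt\ell/g)\mu_G(\X)
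-20\sqrt\ell\,\langle E,\X\rangle\le\mu_G(\X)+120KN^2\sqrt\ell/g.
$$
Insert this in (\ref{value}), and use $2a\sqrt\ell-\ell\le a^2$ with
$a=60\eta KN^2/g$.
\qed

\section{Cliques}\label{scliques}

Consider a graph on $n$ vertices with the adjacency matrix $B=(b_{ij})$, and an
integer $3\le r\le n$. It is NP-hard to decide whether the graph has a clique
with $r$ vertices. The Motzkin--Straus theorem \cite{MS65} says that the
maximum of $\uu^\top B\uu$ over $\uu\ge0$ with $\sum_iu_i=1$ is $1-1/\omega$,
where $\omega$ is the size of a largest clique. Its use for biquadratic forms
is standard; see \cite{LNQY09}. Let
$$
H(\x,\z)=\frac12\left[\Big(1-\frac1{r-1}\Big)|\x|^2|\z|^2
-\sum_{i,j=1}^nb_{ij}x_ix_jz_iz_j\right].
$$
Since $\sum_i|x_iz_i|\le|\x||\z|$, we have $H\le E$, and $H\ge0$ if there is no
$r$-clique. If $\x$ is the normalized indicator vector of an $r$-clique, then
\begin{equation}\label{negative}
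H(\x,\x)=-\frac1{2r(r-1)}\le-\sigma,\qquad\text{where }\sigma:=\frac1{2n^2}.
\end{equation}

Let $\y_1,\dots,\y_m$, with $m=n(n+1)/2$, be the unit vectors $\ee_i$ and
$(\ee_i+\ee_j)/\sqrt2$, $i<j$. Put $N=m^2$, and list all the pairs
$(\y_a,\y_b)$ as $(\uu_s,\vv_s)$, $s=1,\dots,N$. Every biquadratic form $F$
satisfies
\begin{equation}\label{grid}
\sum_{s,t}F(\uu_s,\vv_t)=N\sum_sF(\uu_s,\vv_s).
\end{equation}
Let $\gamma_s=H(\uu_s,\vv_s)$ and $\Gamma=\sum_s\gamma_s$. As $\uu_s$ has at
most two nonzero entries, the sum in the definition of $H(\uu_s,\vv_s)$ is at
most $1/2$. Hence $0\le\gamma_s\le1$ for every graph. Let $M$ and $M'$ be the
$n\times N$ matrices with the columns $\uu_s$ and $\vv_s$ respectively, and let
$\Pi$ and $\Pi'$ be the orthogonal projections onto their null spaces.

We now choose the data of Section \ref{sweights}. Let
$$
\delta=\frac{\sigma}{8N},\qquad\tau=\frac{\delta}{16N^4},\qquad
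K=\frac{144N^3}{\tau\sigma},
$$
$$
\beta_t^+=\sqrt{\cos(t/N)},\qquad\beta_t^-=\sqrt{\sin(t/N)},\qquad
\alpha_s^\pm=\sqrt{1-\tau(\gamma_s+\delta)}\ \beta_s^\pm,
$$
$$
C=\tfrac12I-K\Pi,\qquad D=\tfrac12I-K\Pi'.
$$
Then $\|C\|,\|D\|\le K$ and $\X=I\otimes I-K(\Pi\otimes I+I\otimes\Pi')$.
Also $g_{st}=1-\big(1-\tau(\gamma_s+\delta)\big)\cos((s-t)/N)$, so that
\begin{equation}\label{weights}
g_{ss}=\tau(\gamma_s+\delta),\qquad
g_{st}\ge1-\cos\frac1N\ge\frac1{4N^2}=\frac{4\tau N^2}{\delta}\quad(s\ne t).
\end{equation}
In particular, all the weights are at least $g:=\tau\delta$.

These choices have the following purpose. The terms with $K$ force a good form
$\Phi$ to depend almost only on $M\vxi$ and $M'\vze$. The diagonal weights
bound its values by about those of $\tau H$ at the points $(\uu_s,\vv_s)$, and
the term $I\otimes I$ pushes it up to these bounds. The values at these points
determine a biquadratic form, so the bounds can be nearly reached by a
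nonnegative form only if $H$ is nearly nonnegative.

\begin{theorem}\label{gap}
If the graph has no $r$-clique, then $\mu_G(\X)\ge\tau N\Gamma$. If it has an
$r$-clique, then $\mu_G(\X)\le\tau N\Gamma-\tau N\sigma/2$.
\end{theorem}
{\bf Proof} Suppose that there is no $r$-clique. Then
$\Phi(\vxi,\vze)=\tau H(M\vxi,M'\vze)$ is nonnegative. Since $M\Pi=0$ and
$M'\Pi'=0$, equation (\ref{grid}) gives
$\langle\Phi,\X\rangle=\Phi[I,I]=\tau N\Gamma$. It remains to show that
$\Phi\le G$.

Let $w_{st}=|\xi_s\zeta_t|$ and $\nu=\sum_{s\ne t}w_{st}^2$. By the seminorm
property of $\sqrt H$ and $H\le E$,
$$
\sqrt{H(M\vxi,M'\vze)}\le\sum_{s,t}w_{st}\sqrt{H(\uu_s,\vv_t)}
\le\sum_sw_{ss}\sqrt{\gamma_s}+N\sqrt\nu.
$$
Since $w_{ss}w_{tt}=w_{st}w_{ts}\le(w_{st}^2+w_{ts}^2)/2$, the square of the
last sum is at most $\sum_s\gamma_sw_{ss}^2+\nu$. Using
$(a+b)^2\le(1+\delta)a^2+(1+1/\delta)b^2$, we get
$$
\begin{aligned}
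H(M\vxi,M'\vze)&\le(1+\delta)\Big(\sum_s\gamma_sw_{ss}^2+\nu\Big)
+\Big(1+\frac1\delta\Big)N^2\nu\\
&\le\sum_s(\gamma_s+\delta)w_{ss}^2+\frac{4N^2}{\delta}\nu.
\end{aligned}
$$
By (\ref{weights}), this gives $\Phi\le G$.

Now suppose that there is an $r$-clique $\Omega$. Let $0\le\Phi\le G$, and put
$$
\Psi=\Phi/\tau,\qquad\lambda=\Psi[\Pi,I]+\Psi[I,\Pi']\ge0,\qquad
\kappa=4\sqrt{\lambda/\tau}.
$$
Define the nonnegative form
$\widehat H(\x,\z)=\Psi(M^\dagger\x,(M')^\dagger\z)$, where $\dagger$ denotes
the Moore--Penrose inverse. We have $M^\dagger\uu_s=(I-\Pi)\ee_s$ and
$(M')^\dagger\vv_t=(I-\Pi')\ee_t$. Therefore
$$
\Big|\sqrt{\widehat H(\uu_s,\vv_t)}-\sqrt{\Psi(\ee_s,\ee_t)}\Big|
\le\sqrt{\Psi(\Pi\ee_s,\ee_t)}+\sqrt{\Psi((I-\Pi)\ee_s,\Pi'\ee_t)}
\le2\sqrt\lambda.
$$
Both square roots on the left are at most $\tau^{-1/2}$, because
$\Psi\le E/\tau$. Hence
\begin{equation}\label{close}
\big|\widehat H(\uu_s,\vv_t)-\Psi(\ee_s,\ee_t)\big|\le\kappa.
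\end{equation}
Let $\rho_s=(H-\widehat H)(\uu_s,\vv_s)$. By (\ref{weights}),
$\Psi(\ee_s,\ee_s)\le\gamma_s+\delta$. So $\rho_s\ge-\delta-\kappa$.

The normalized indicator vector $\x$ of $\Omega$ satisfies
$$
\x\x^\top=\frac2r\sum_{i,j\in\Omega,\ i<j}
\frac{(\ee_i+\ee_j)(\ee_i+\ee_j)^\top}{2}
-\frac{r-2}{r}\sum_{i\in\Omega}\ee_i\ee_i^\top.
$$
This is a combination of the matrices $\y_a\y_a^\top$ with coefficients in
$[-1,1]$. By (\ref{negative}) and bilinearity,
$$
\sigma\le(\widehat H-H)(\x,\x)\le\sum_s|\rho_s|
\le\sum_s\rho_s+2N(\delta+\kappa).
$$
Combining this with (\ref{close}) and (\ref{grid}), we obtain
$$
\begin{aligned}
\langle\Psi,\X\rangle&=\sum_{s,t}\Psi(\ee_s,\ee_t)-K\lambda
\le N\Gamma-N\sum_s\rho_s+N^2\kappa-K\lambda\\
&\le N\Gamma-N\sigma+2N^2\delta+\big(12N^2\sqrt{\lambda/\tau}-K\lambda\big).
\end{aligned}
$$
Here $2N^2\delta=N\sigma/4$, and the last bracket is at most
$36N^4/(\tau K)=N\sigma/4$. Multiplying by $\tau$, we get the second
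conclusion.
\qed

\section{Hardness}

{\bf Proof of Theorem \ref{main}} Given a graph and $r$, take the data of
Section \ref{scliques}, and put
$$
\Delta=\tau N\sigma,\qquad\eta=\frac{\Delta g^2}{14400K^2N^4}.
$$
Then $\eta\le1/(2K)$, and the error bound in Theorem \ref{simulate} equals
$\eta\Delta/4$. Form $P_\pm$ and $Q_\pm$ by (\ref{PQ}), and form
$\A\in\Re^{d\times d\times2}$, with $d=6N$, as in Proposition \ref{block}. Let
$$
\Theta=(\tr P_+-\tr Q_+)^2+(\tr P_-+\tr Q_-)^2
+8\big(\langle E,\Y_+\rangle+\eta\langle L,\X\rangle+\eta\tau N\Gamma\big).
$$
By (\ref{eblock}) and Theorems \ref{simulate} and \ref{gap},
\begin{equation}\label{final}
\begin{cases}
\|\T^{(3)}\|_*\ge\Theta&\text{if there is no $r$-clique},\\
\|\T^{(3)}\|_*\le\Theta-2\eta\Delta&\text{if there is an $r$-clique}.
\end{cases}
\end{equation}
The number $1/(\eta\Delta)$ is bounded by a polynomial in $n$.

It remains to make the entries integers. We have
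$\Pi=I-M^\top(MM^\top)^{-1}M$, where $MM^\top$ is an invertible rational
matrix, and similarly for $\Pi'$. All the other quantities are given by
explicit formulas. So $\A$ and $\Theta$ can be computed within any inverse
polynomial error in polynomial time. Let
$S=\lceil100d^4/(\eta\Delta)\rceil$. Compute symmetric integer matrices
$\widetilde A_1,\widetilde A_2$ whose entries are within $1$ of those of
$SA_1,SA_2$, and an integer $\theta$ within $1$ of $S^2(\Theta-\eta\Delta)$.
Let $\widetilde\T=\sum_k\widetilde A_k\otimes\widetilde A_k$.

By (\ref{PQ}), $\|A_k\|\le2+3\cdot\frac32<7$. Hence the entries of
$\widetilde A_k$ are bounded by a fixed power of $d$. Moreover,
$\|SA_k\|_*\le7dS$ and $\|\widetilde A_k-SA_k\|_*\le d^2$, so that
$$
\|\widetilde\T-S^2\T^{(3)}\|_*\le2d^2(14dS+d^2)\le30d^4S\le S^2\eta\Delta-2.
$$
By (\ref{final}), $\|\widetilde\T\|_*\le\theta-1$ if there is an $r$-clique,
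and $\|\widetilde\T\|_*\ge\theta+1$ if there is none.
\qed

\begin{corollary}\label{products}
Given rational positive definite matrices $P_+,P_-,Q_+,Q_-$ of spectral norm at
most $7$, it is NP-hard to compute
$$
\|P_+\otimes Q_+-P_-\otimes Q_-\|_*
$$
within an error which is inverse polynomial in their size.
\end{corollary}
{\bf Proof} By Propositions \ref{dual} and \ref{block}, the gap in
(\ref{final}) gives a gap $\eta\Delta$ for $\|\Y\|_*$, at a threshold which can
be computed. Add an inverse polynomial multiple of $I$ to the matrices in
(\ref{PQ}), and round them with a still smaller error. They become rational and
positive definite, and $\|\Y\|_*$ can be kept within $\eta\Delta/4$ of its
value.
\qed

For a single product, $\|P\otimes Q\|_*=\|P\|_*\|Q\|_*$. So two products are
needed in this corollary, just as two slices are needed in Theorem \ref{main}.

\section{Final Remarks}

Corollary \ref{products} applies to the discrimination problem of \cite{AYH19}.
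There a test is a Hermitian matrix $Z$ whose quadratic form lies in $[0,1]$ on
complex unit product vectors. Its restriction to real vectors is a form
$0\le F\le E$. Conversely, such an $F$ gives a test whose value at
$\x\otimes\z$ is $F[{\rm Re}\,\x\x^*,{\rm Re}\,\z\z^*]$. Thus, when
$\tr P_+\tr Q_++\tr P_-\tr Q_-=1$, the best probability of telling the two
weighted product states $P_\pm\otimes Q_\pm$ apart is $(1+\|\Y\|_*)/2$. It is
therefore NP-hard to compute this probability for two mixed product states.

The gap in Theorem \ref{main} is inverse polynomial, while (\ref{QH}) and
Proposition \ref{easy} give an approximation within a factor $d_3$. We do not
know whether $\|\T^{(3)}\|_*$ can be approximated in polynomial time within
every fixed factor $1+\epsilon$, when $d_3$ is fixed.

The forms in Proposition \ref{extend} are bounded only on real vectors. Hence
our proof does not cover the complex nuclear norm for $d_3=2$, which is the
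cross norm of \cite{Ru00} for density matrices of rank two. Nor does it cover
the tensor obtained by symmetrizing $\T^{(3)}$ in its first and third indices,
which in general differs from $\T^{(3)}$. We leave these two cases open.

\end{document}
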